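# Improving Without Waiting To Mix: What ρ-Learning Actually Earns

Claude

*Autonomous unpublished manuscript*

## Abstract

The average reward of a policy describes what an agent earns once its Markov chain has mixed. An agent that keeps improving its policy may never let this happen. We ask whether such an agent still collects the average rewards of the policies it holds, and answer this for the two ρ-learning algorithms of Riemer et al., run with an exact model. For the on-policy algorithm, the expected lifetime shortfall is at most twice the mixing time of the *initial* policy. The number of updates and the mixing times of later policies play no role. For the off-policy algorithm, we construct two-action MDPs in which every policy mixes in $O(\sqrt{|\mathcal S|})$ steps, yet the shortfall is $2^{\Omega(\sqrt{|\mathcal S|})}$. Every change of policy strictly raises the average reward, while the agent earns less than if it had never updated. The construction also gives a $2^{\Omega(\sqrt d)}$ lower bound for the Random-Edge simplex rule on linear programs of dimension $d$.

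## 1 Introduction

Riemer et al. [1] argue that mixing times grow polynomially as continual reinforcement learning (RL) problems are scaled, and that this limits how often a policy can be improved. As a remedy they propose *ρ-learning*, which computes steady-state distributions from a model and updates the policy at every step. The on-policy version updates the state the agent is in. The off-policy version updates uniformly random states.

This removes mixing from policy evaluation, but the agent still acts in a chain that has not mixed. Does it receive the rewards that it computes? The usual analysis charges one mixing time per change of policy, which says nothing when the policy can change at every step. We find that the answer depends on where the updates are made.

Our contributions are the following:

1. **Mixing Is Paid For Once:** Theorem 1 bounds the lifetime shortfall of any agent that improves its current state before acting, using only its initial policy.
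2. **One Step Of Delay Matters:** Proposition 2 shows that no bound in terms of mixing times survives if the agent may instead improve the state it has just left. For unrestricted updates the right quantity is the diameter.
3. **Off-Policy Improvement Can Lose Reward:** Theorem 2, our main result, shows that off-policy ρ-learning can earn less than its initial policy for $2^{\Omega(\sqrt{|\mathcal S|})}$ steps, even though all mixing times are polynomial.
4. **A Repair:** Proposition 3 shows that ignoring small advantages restores a polynomial bound.

Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 Formalizing Improvement During Interaction

### 2.1 Average Reward RL

We consider a finite MDP with states $\mathcal S$, transition kernel $P$ and rewards $R(s,a)\in[0,1]$.

**Assumption 1.** *Every stationary policy induces an irreducible and aperiodic chain.*

A policy $\pi$ has a steady-state distribution $\mu^\pi$, an average reward $\rho(\pi)$, and a mixing time $t^\pi_{\rm mix}$ (to total variation distance $1/4$). Its diameter $D^\pi$, as in [1], is the largest expected hitting time between two states under $\pi$. We write $\bar t=\sup_\pi t^\pi_{\rm mix}$ and $\bar D=\sup_\pi D^\pi$.

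The bias $h^\pi$ solves $h^\pi+\rho(\pi)=R^\pi+P^\pi h^\pi$ and is unique up to a constant. The advantage is
$$A^\pi(s,a)=R(s,a)-\rho(\pi)+\sum_{s'}P(s'|s,a)h^\pi(s')-h^\pi(s).$$

We use two standard facts [2, 3]. If $\pi'$ differs from $\pi$ only at $x$, then
$$\rho(\pi')-\rho(\pi)=\mu^{\pi'}(x)\,A^\pi(x,\pi'), \tag{1}$$
where $A^\pi(x,\pi')$ is the average over $a\sim\pi'(\cdot|x)$. Also, any two rows of $(P^\pi)^k$ are within total variation distance $2^{-\lfloor k/t^\pi_{\rm mix}\rfloor}$. Summing over $k$ gives, for any reward function,
$$\operatorname{sp}(h^\pi)\le 2t^\pi_{\rm mix}\operatorname{sp}(R^\pi), \tag{2}$$
where $\operatorname{sp}$ is the maximum minus the minimum.

### 2.2 Updates And Shortfall

An *update* changes the policy at one state. It is *improving* if it does not lower $\rho$. At step $t\ge1$, the agent is in state $s_t$ and makes a bounded number of updates, which may depend on its history. These turn $\pi_{t-1}$ into $\pi_t$. It then draws $a_t\sim\pi_t(\cdot|s_t)$ and receives $r_t=R(s_t,a_t)$.

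**Definition 1.** *The **shortfall** after $T$ steps is $\Delta_T=\mathbb E\sum_{t=1}^T\big(\rho(\pi_t)-r_t\big)$.*

A ρ-learning update gives the selected state the action that maximizes $\rho$, keeping the current action in a tie. **On-policy ρ-learning** selects $s_t$. **Off-policy ρ-learning** selects $B$ independent uniform states per step and updates them in turn. We give both algorithms the true model and switch off exploration, so that any shortfall comes from the changes of policy and the starting state.

## 3 On-Policy Updates Pay For Mixing Once

Suppose update $j$ occurs at step $t(j)$, modifies state $x_j$, and changes the average reward by $\delta_j$. Let $H_j(s)$ be the expected time to hit $x_j$ from $s$, with $H_j(x_j)=0$. This function is the same just before and just after the update.

**Proposition 1.** *For any agent,*
$$\Delta_T=\mathbb E\Big[h^{\pi_0}(s_{T+1})-h^{\pi_0}(s_1)+\sum_{j:\,t(j)\le T}\delta_j\big(H_j(s_{t(j)})-H_j(s_{T+1})\big)\Big].$$

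An improvement therefore costs at most its size times the time needed to reach it. At the current state, that time is zero.

**Theorem 1 (Mixing Is Paid For Once).** *If every update is improving and is made at the current state, then for every $T$,*
$$\Delta_T\le\operatorname{sp}(h^{\pi_0})\le 2t^{\pi_0}_{\rm mix}.$$
*If updates are made at the current state but update $j$ is only known to have advantage at least $-\epsilon_j$, where $\epsilon_j\ge0$, then the bound increases by at most $2\bar t\,\mathbb E\sum_j\epsilon_j$.*

The first bound holds even if later policies mix arbitrarily slowly and require long unrewarded detours. Proposition 1 also covers updates made elsewhere.

**Corollary 1.** *If every update is improving, then $\Delta_T\le 2t^{\pi_0}_{\rm mix}+\bar D$.*

## 4 Off-Policy Updates Can Lose Reward While Improving

### 4.1 A Three-State Example

Place three states on a circle. Moving one way earns reward, and moving the other way costs about as much. A policy that shuttles between two neighbors breaks even.

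Pointing the unused third state in the profitable direction is an improvement, although it hardly changes $\rho$. After that, a tiny incentive is enough to shift the shuttle one place in the costly direction. A different state is now unused, and the process repeats. The agent is carried around the circle the wrong way.

**Proposition 2.** *There are constants $c,C>0$ such that for every $T$, some three-state MDP has $\bar t\le C$ and $\bar D\le CT$ and admits an agent with $\Delta_T\ge cT-C$. Each update of this agent strictly raises $\rho$ and is made at the state visited one step earlier.*

Thus Corollary 1 is sharp up to a constant, and Theorem 1 fails with a single step of delay.

### 4.2 Off-Policy ρ-Learning

The agent in Proposition 2 is adversarial and uses a new action for each shift. Off-policy ρ-learning is greedy and chooses states at random, so one might expect it to escape quickly. It need not, even with two actions.

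**Theorem 2 (Improvement Can Lose Reward).** *There are constants $c,C>0$ and two-action MDPs with arbitrarily large $|\mathcal S|$ that have the following properties.*

1. *All transition probabilities are positive, and $\bar t\le C\sqrt{|\mathcal S|}$.*
2. *From a suitable initial policy and state, off-policy ρ-learning with any batch size $1\le B\le c|\mathcal S|$ satisfies*
$$\mathbb E\sum_{t=1}^T r_t\;\le\;T\rho(\pi_0)-\frac{cB}{|\mathcal S|}\,T+C\sqrt{|\mathcal S|}\qquad\text{for all }T\le 2^{c\sqrt{|\mathcal S|}}.$$

Since $\rho(\pi_t)\ge\rho(\pi_0)$, the shortfall reaches $2^{\Omega(\sqrt{|\mathcal S|})}$ already for $B=1$. For $B=\lfloor c|\mathcal S|\rfloor$, the agent loses a constant per step relative to never updating. On the same MDPs, on-policy ρ-learning has shortfall $O(\sqrt{|\mathcal S|})$ at all times.

The construction replaces each of the three states by a room that stores a binary number. Larger numbers yield slightly more reward. While two rooms are in use, the algorithm's own updates erase the third room and write the next number into it. This supplies the incentive for the next shift.

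## 5 Implications For Continual RL

**Ignoring Small Advantages:** Both constructions shift the shuttle through updates with tiny advantage. Excluding such updates removes the problem.

**Proposition 3.** *If every update has advantage at least $\theta>0$, then wherever the updates are made,*
$$\Delta_T\le 4\bar t+2|\mathcal S|\bar t+4\bar t^{\,2}/\theta.$$

A policy with no such update available is $\theta$-optimal, so the threshold costs at most $\theta$ in final performance.

**Planning Complexity:** With two actions, the changes made by off-policy ρ-learning are the pivots of the Random-Edge simplex rule, which follows a uniformly random improving edge.

**Corollary 2.** *For infinitely many $d$, Random-Edge takes $2^{\Omega(\sqrt d)}$ expected pivots on some linear program of dimension $d$ with $2d$ facets, from some starting vertex.*

**Looking Ahead.** Our results concern expected reward with a known model. Theorem 1 says that the agent collects what its policies promise, but not that those policies improve quickly. The MDPs in Theorem 2 contain very small transition probabilities, which Corollary 1 shows to be unavoidable. We do not know whether the exponent $\sqrt{|\mathcal S|}$ is optimal.

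## Appendix A: Connections To Earlier Work

**Changing Policies:** Regret analyses control the shortfall by changing the policy slowly [4] or rarely [5, 6]. The resulting bounds grow with the total movement of the policy or with the number of changes. They also involve a mixing or diameter bound for the whole MDP. Theorem 1 removes both dependencies for improving updates at the current state.

**On-Line Policy Iteration:** The closest algorithms to on-policy ρ-learning are those of Bertsekas [7] and Li et al. [8], which improve the policy at visited states. Their guarantees concern the values of the successive policies. Ours concern the undiscounted reward along one continuing trajectory. The single-state perturbation formula behind Proposition 1 is of a classical kind: see [9], and the line theorem of [10] for discounted values.

**Pumping:** It is well known that cycling among Markov chains can create a drift that none of them has alone [11, 12]. In Theorem 2, exact greedy improvement generates such a cycle itself and drives it against the reward.

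**Lower Bound Gadgets:** Binary counters in MDPs appear in [13, 14]. Slowing random updates through choices that must be switched in order is an idea from [14], and passing data between copies of a circuit appears in [15]. We use all three ideas. The best Random-Edge lower bound for linear programs that we know of is $2^{\Omega(d^{1/4})}$ [14]. The bound $2^{\Omega(\sqrt{d\log d})}$ of [16] is for abstract cube orientations, which need not come from linear programs.

## Appendix B: Detailed Proofs

The two constructions use rewards in $[-1,1]$. The map $r\mapsto(1+r)/2$ returns them to $[0,1]$, preserves all choices of the algorithms, and halves all reward differences.

### B.1 Proofs of Proposition 1, Theorem 1 and Corollary 1

**Proof Sketch:** An update changes the bias by a multiple of a hitting time. Each such change then telescopes separately along the trajectory.

Let $u$ be the change in bias caused by update $j$. The two policies agree off $x_j$, so there $u=-\delta_j+P^\pi u$. The hitting time satisfies $H_j=1+P^\pi H_j$ off $x_j$. Hence $u+\delta_jH_j$ is harmonic off $x_j$, and by irreducibility it is constant. Writing $h_t=h^{\pi_t}$, we obtain
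$$h_t=h_0-\sum_{j:\,t(j)\le t}\delta_jH_j+\text{constant}. \tag{3}$$

The policy $\pi_t$ is fixed before $a_t$ is drawn, so its bias equation gives
$$\Delta_T=\mathbb E\sum_{t=1}^T\big(h_t(s_{t+1})-h_t(s_t)\big). \tag{4}$$
Substitute (3) into (4). The $h_0$ terms telescope from step $1$, and the $H_j$ terms telescope from step $t(j)$. This proves Proposition 1.

For updates at the current state, $H_j(s_{t(j)})=0$. If $\delta_j\ge0$, the remaining term $-\delta_jH_j(s_{T+1})$ is nonpositive. Together with (2), this proves the first claim of Theorem 1.

For the second claim, note that the reward $\mathbf 1_x$ has bias $s\mapsto-\mu^\pi(x)\,\mathbb E^\pi_s[\tau_x]$, where $\tau_x$ is the hitting time of $x$. By (2),
$$\mu^\pi(x)\,\mathbb E^\pi_s[\tau_x]\le2\bar t. \tag{5}$$
Combining (1) and (5) gives $-\delta_jH_j(s_{T+1})\le2\bar t\epsilon_j$.

Corollary 1 follows from Proposition 1 because $0\le H_j\le\bar D$ and $\sum_j\delta_j\le1$. ∎

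### B.2 Proof of Proposition 2

**Proof Sketch:** The agent repeats one profitable move and two costly moves. Each repetition uses a slightly cheaper costly action.

The states are $\mathbb Z_3$. Put $\gamma=1/(10T)$. Every action stays in place with probability $1/2$. Otherwise, action $\mathsf{good}$ moves from $i$ to $i-1$, and action $\mathsf{bad}_k$ moves to $i+1$, for $0\le k\le T$. Their rewards are $1$ and $-1+k\gamma$.

At the start of round $k\ge1$, the agent is at state $k$. State $k-1$ plays $\mathsf{bad}_{k-1}$ and the other two states play $\mathsf{good}$. Then $\rho=(k-1)\gamma/2$, and
$$h(k+1)-h(k)=h(k)-h(k-1)=2(1-\rho).$$
The round has three moves.

1. The agent moves to $k-1$ and switches state $k$ to $\mathsf{bad}_k$. The advantage is $k\gamma-2\rho=\gamma$.
2. It moves to $k$ and switches state $k-1$ to $\mathsf{good}$. The advantage is $3-k\gamma/2-(k-1)\gamma>1$.
3. It moves to $k+1$, which starts round $k+1$.

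The three waiting times have the same law. The expected reward in $T$ steps is therefore at most $-T/3+T/10+O(1)$.

Now replace each transition, with probability $\eta=\gamma/C_0$, by a jump to a uniform state. The agent stops updating after any unexpected move. There are only eight unperturbed transition matrices for deterministic policies, and each has one recurrent class. Average rewards and advantages thus change by $O(\eta)$, uniformly in $T$.

For a large constant $C_0$, all updates remain strictly improving by (1), and a jump occurs within $T$ steps with probability at most $1/100$. Since $\rho(\pi_t)\ge-O(\eta)$, the shortfall is at least $T/5-O(1)$.

Finally, $\bar D\le3/\eta=O(T)$. Under any stationary policy, any two rows overlap in mass at least $(1-\eta)/4$, so $\bar t=O(1)$. ∎

### B.3 Proof of Theorem 2

**Proof Sketch:** Steps 1 and 2 build an MDP in which many choices are exact ties, and then perturb it so that chosen functions of the bias break those ties. Step 3 computes the bias. Step 4 isolates a regularity event for the random selections. On that event, Step 5 shows that the rooms count through exponentially many rounds. Step 6 shows that the agent pays for each round.

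#### Step 1: The base MDP

Let $n$ be large, $m=\lfloor c_0n\rfloor$ and $\beta=4^{-m}$. The small constant $c_0$ is fixed in Step 4.

A *ladder* of length $\ell$ has states $u_1,\dots,u_{\ell+1}$ and $w_1,\dots,w_{\ell+1}$. For $j\le\ell$, state $w_j$ moves to $w_{j+1}$. The *rung* $u_j$ has two actions: *open* moves to $u_{j+1}$, and *closed* moves to $w_{j+1}$. We call $u_{\ell+1}$ and $w_{\ell+1}$ the upper and lower ends. A set of rungs is *open* if all of them are open, and *shut* if all of them are closed. At every state that is not a rung, the two actions coincide. A *corridor* is a deterministic path.

There are three rooms, indexed modulo 3. Room $i$ contains:

- an *entry* $e_i$;
- *bit ladders* $q=0,\dots,m-1$, each with two halves of $220n$ rungs;
- a *main ladder*, with a *front* of $2n$ rungs followed by a *back* of $16n$ rungs. The first rung of the back is the *gate*.

Put $\Lambda=459n+2$. The pieces are connected as follows.

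- The agent leaves $e_i$ with probability $1/\Lambda$ per step. On leaving, it moves to the first rung of bit ladder $q$ with probability $\beta2^q$. Otherwise it takes a corridor of $440n+1$ states to the first rung of the main ladder.
- The upper end of a bit ladder pays $1$ and leads to the first rung of the main ladder. The lower end leads through a corridor of $2n$ states to the gate.
- The upper end of the main ladder leads to $e_{i-1}$ through the *good exit*, a corridor of $n$ states that each pay $1$. The lower end leads to $e_{i+1}$ through the *bad exit*, a corridor of $n$ states that each pay $-1$.

All other rewards are zero. Every route between consecutive entries contains exactly $\Lambda$ other states, and $|\mathcal S|=\Theta(n^2)$. Every route from an entry to the good exit uses the gate.

A room *stores* the number $\sum_qb_q2^q$, where $b_q=1$ exactly when bit ladder $q$ is open.

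**Mixing.** Fix a stationary policy and a starting state. The chain reaches an entry within $\Lambda$ steps. Some entry $e$ is the first one reached with probability at least $1/3$, and some $e'\ne e$ follows $e$ with probability at least $1/2$. The chain leaves an entry within $\Lambda$ steps with probability at least $1/2$, and remains there for $3\Lambda$ steps with probability $(1-1/\Lambda)^{3\Lambda}$.

At time $3\Lambda$, both $e$ and $e'$ therefore have probability at least an absolute constant. Any two pairs of entries intersect, so any two rows of the $3\Lambda$-step kernel overlap in constant mass. Every policy thus has a single recurrent class and mixing time $O(n)$.

#### Step 2: Breaking ties

For a function $h$ on states, the *gaps* of a ladder are $\Gamma_j=h(u_j)-h(w_j)$. We call $\Gamma_{\ell+1}$ the *end gap*.

Each rung is assigned a *signal*, which is an affine function of $h$. Rungs of main ladders have signal $-1$. For room $i$, let $z$ be the first gap $\Gamma_1$ of its main ladder, and let $y_l$ be the first gap of bit ladder $l$ in room $i-1$. The rungs in the two halves of bit ladder $q$ of room $i$ have the respective signals
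$$qy_q+\sum_{l<q}y_l-q+\tfrac12+n^2(z-3n),\qquad q+\tfrac12-\sum_{l\le q}y_l+n^2(z-3n). \tag{6}$$

Write the signal of rung $s$ as $\sigma_s(h)=c_s+\langle f_s,h\rangle$. The coordinates of $f_s$ sum to zero. Choose $\kappa>0$ with $\kappa\|f_s\|_\infty<1/|\mathcal S|$ for every rung. The MDP of the theorem is
$$P_\eta(\cdot|s,a)=(1-\eta)P_0(\cdot|s,a)+\eta\,\mathrm{Unif}+\eta\kappa f_s\mathbf 1_{\rm open},\qquad R_\eta(s,a)=R_0(s,a)+\eta\kappa c_s\mathbf 1_{\rm open}.$$
Here $(P_0,R_0)$ is the base MDP, $\mathbf 1_{\rm open}$ indicates the open action at a rung, and $\eta>0$ is sufficiently small in terms of $n$. All transition probabilities are positive. Since $P_\eta\ge(1-\eta)P_0$, the mixing bound persists. This proves part 1.

**Lemma 1.** *For small enough $\eta$, the following holds at every deterministic policy, with gaps and signals evaluated at that policy's bias in the base MDP. Suppose rung $j$ of a ladder is selected.*

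- **(R1)** *If all later rungs are open, it is set to open when the end gap is positive, and to closed when the end gap is negative.*
- **(R2)** *Otherwise, let $j'>j$ be the next closed rung. Rung $j$ is set to open if the signals of $j,\dots,j'-1$ are all positive, and to closed if they are all negative.*

*Proof.* Let $h^\eta$ and $\Gamma^\eta$ denote the perturbed bias and gaps. The advantage of open minus that of closed is
$$\alpha_j=(1-\eta)\Gamma^\eta_{j+1}+\eta\kappa\sigma_j(h^\eta).$$
By (1), its sign determines the update. A closed rung has the same reward and transition law as $w_j$. Hence $\Gamma^\eta_j=0$ at a closed rung, and $\Gamma^\eta_j=\alpha_j$ at an open one.

In case (R1), this recursion shows that $\alpha_j$ equals the perturbed end gap up to $O(\eta)$. In case (R2), it gives
$$\alpha_j=\eta\kappa\sum_{l=j}^{j'-1}(1-\eta)^{l-j}\sigma_l(h^\eta).$$
The base chain has one recurrent class, so its bias equations, normalized by $h(e_0)=0$, are nonsingular. Thus $h^\eta$ converges to the base bias as $\eta\to0$. There are finitely many deterministic policies, so a single $\eta$ preserves all strict signs. ∎

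From now on, biases, gaps and signals refer to the base MDP.

#### Step 3: Computing the gaps

In any ladder, $\Gamma_j$ equals the end gap if rungs $j,\dots,\ell$ are open, and is zero otherwise. Put $v_i=h(e_i)$. The main ladder of room $i$ has end gap
$$d_i=2n+v_{i-1}-v_{i+1}.$$
Each bit ladder of that room has end gap $1+\Gamma^{\rm main}_1-\Gamma^{\rm main}_{2n+1}$, which equals
$$1-d_i\ \text{ if the back is open and the front is not},\qquad 1\ \text{ otherwise}. \tag{7}$$

Let $p_i$ be the probability of taking the good exit from $e_i$, and let $g_i$ be $\beta$ times the number stored in room $i$. With $\lambda=2\Lambda\rho$, the bias equations give
$$v_i=g_i-\lambda+p_i(n+v_{i-1})+(1-p_i)(-n+v_{i+1}).$$
Write $\approx$ for equality up to $O(n2^{-m})$. Since $g_i\le2^{-m}$, these equations yield the following in the two configurations we need.

**(I)** If $p_{k-1}=0$, $p_k=1$ and $p_{k+1}\le2^{-m}$, then $\lambda\approx0$, $v_k-v_{k-1}\approx n$ and $v_{k+1}-v_{k-1}\approx-n$. Hence
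$$d_{k-1}\approx0,\qquad d_k\approx d_{k+1}\approx3n.$$

**(II)** If $p_{k-1}=0$ and $p_{k+1}=1$, with any $p_k$, then $v_{k\pm1}=v_k\pm n+g_{k\pm1}-\lambda$ and $\lambda\approx0$. Hence
$$d_k=g_{k-1}-g_{k+1}\approx0,\qquad d_{k-1}\approx d_{k+1}\approx3n.$$

Associate with the two halves of bit ladder $q$ the following *tests* on a binary number $b$:
$$qb_q+\sum_{l<q}b_l\ge q,\qquad\sum_{l\le q}b_l\le q.$$
If all lower bits are one, both tests hold exactly when $b_q=0$. Otherwise, both hold exactly when $b_q=1$. So both tests hold exactly when bit $q$ of $b+1$ is one.

In configurations (I) and (II), all gaps have absolute value at most $4n$, and $z\le3n+O(n2^{-m})$. For large $n$, the signals (6) therefore have two properties.

- **(S1)** If a room's main ladder is not open, then $z=0$ and all its bit signals are negative.
- **(S2)** Suppose the bit ladders of room $i-1$ have end gap $\approx1$. A half in room $i$ has negative signal if its test fails on the number in room $i-1$. It has positive signal if its test holds, the main ladder of room $i$ is open, and $d_i\approx3n$.

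#### Step 4: The random selections

Give each state an independent rate-one Poisson clock, and select a state whenever its clock rings. The selections are then independent and uniform. The agent acts after every $B$-th ring. The policy sequence does not depend on the agent's trajectory.

A *block* is a front, a back, or half of a bit ladder. Its *sweep time* from time $t$ is the time needed after $t$ for its rungs to ring in order from last to first. Let $\mathcal G$ be the event that the following hold for all starting times up to $40n2^m$:

- every state rings in every open interval of length $n$;
- every such interval contains between $n|\mathcal S|/4$ and $2n|\mathcal S|$ rings;
- every sweep time of a block of $\ell$ rungs lies in $[\ell/2,2\ell]$.

For the first two conditions, it suffices to control a grid of intervals of length $n/2$. For the third, completion times are monotone in the starting time, so it suffices to obtain $[\ell/2+1,2\ell-1]$ at integer starting times. Each sweep time is a sum of $\ell\ge2n$ independent unit exponentials.

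By Chernoff bounds, each of these $\mathrm{poly}(n)2^m$ requirements fails with probability $e^{-\Omega(n)}$. We fix $c_0$ small enough that $\Pr(\mathcal G^c)\le4^{-m}$.

On $\mathcal G$, Lemma 1 has four consequences.

- **(C1)** An open ladder stays open while its end gap is positive.
- **(C2)** If a ladder's end gap and signals all stay positive, it is open within time $n$. If they all stay negative, it is shut within time $n$. It remains so while these signs persist.
- **(C3)** If a block of $\ell$ rungs is shut at time $t$ and its signals stay negative, its first rung stays closed during $[t,t+\ell/2)$.
- **(C4)** If the end gap stays positive and all rungs after a block of $\ell$ rungs are open, the block is open within time $2\ell$.

For (C3), rule (R2) prevents a rung from opening while its successor is closed. The first openings must therefore occur in order from last to first. The other three statements follow directly from (R1) and (R2).

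#### Step 5: The rooms count

We claim that on $\mathcal G$ there are times $0=t_2<t_3<\dots<t_{2^m-1}$, with $8n\le t_{k+1}-t_k\le36n$, at which the policy is as follows.

| Room | Main ladder at $t_k$ | Number stored |
|---|---|---|
| $k-1$ | shut | $k-1$ |
| $k$ | open | $k$ |
| $k+1$ | front shut, back open | arbitrary |

Take $\pi_0$ to be this policy for $k=2$, with room $3$ storing zero and all ladders of zero bits shut. Its base average reward is $3\beta/(4\Lambda)$, so $\rho(\pi_0)>0$ for small $\eta$.

*Round $k$* runs from $t_k$ until the gate of room $k-1$ first opens, and this defines $t_{k+1}$. We also claim that rooms $k-1$ and $k$ keep their numbers throughout round $k$. All these claims are proved together by induction over the rings: each use of (C1)–(C4) needs the stated signs only before the ring in question.

By (C3), the round lasts at least $8n$. Throughout it, $p_{k-1}=0$.

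**Erasing.** Let $t_k'$ be the first time after $t_k$ at which the front of room $k+1$ is open. Until then, only routes through the lower end of a bit ladder reach that room's good exit, so $p_{k+1}\le2^{-m}$. Configuration (I) holds at $t_k$. It persists until $t_k'$, because $d_k>0$ keeps the main ladder of room $k$ open.

Since $d_{k+1}>0$, (C3) and (C4) give $t_k+n\le t_k'\le t_k+4n$. Before $t_k'$, the bit ladders of room $k+1$ have negative end gap by (7) and negative signals by (S1). By (C2), all of them are shut at $t_k'$.

**Writing.** Configuration (II) holds from $t_k'$ to the end of the round, because $d_{k+1}>0$ keeps the main ladder of room $k+1$ open. By (7), the bit ladders of room $k+1$ now have end gap $1$. Those of room $k$ have end gap $1$ or $1-d_k$, and both values are $\approx1$.

By (S2) and (C2), every ladder of room $k+1$ whose two tests hold on $k$ is open by $t_k'+n$. Every other ladder has a shut half with negative signal, so by (C3) it cannot open before $t_k'+110n$. Thus room $k+1$ stores $k+1$ from time $t_k'+n$.

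**Shifting.** Now $d_k=-2\beta<0$. By (C2), the main ladder of room $k$ is shut by $t_k'+2n\le t_k+6n$, and it stays shut for the rest of the round.

From $t_k'$ onward we have $d_{k-1}>0$. Hence (C4) gives $t_{k+1}\le t_k'+32n\le t_k+36n$. By (R2), the gate of room $k-1$ opens only when all later rungs are open, and the front stays shut until then. The table therefore holds at $t_{k+1}$.

**Keeping the numbers.** During round $k$, the bit ladders of rooms $k-1$ and $k$ have end gap $\approx1$. Their one bits are preserved by (C1).

Consider a zero bit written into room $k+1$. One of its halves fails its test on $k$ and is shut at $t_k'$. That half has negative signal for the rest of round $k$ and throughout round $k+1$ by (S2), and throughout round $k+2$ by (S1). These rounds last at most $108n$ in total, while (C3) protects the half for $110n$. The same argument applies from time zero to the two initial numbers. This completes the induction.

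#### Step 6: The agent pays

Start the agent at $e_2$ and let $T\le2^{m-1}$. On $\mathcal G$, every round contains more than $B$ rings, so Step 5 covers the first $T$ steps.

The event $\mathcal G^c$ changes the expected total reward by $O(1)$. For small $\eta$, so do the perturbed transitions and rewards. The upper ends of bit ladders contribute at most $T2^{-m}$ in expectation. We may therefore condition on clocks in $\mathcal G$, let the agent move by $P_0$, and count only rewards from exits.

Let $\xi\in\mathbb Z$ start at $2$, rise by one after each bad exit, and fall by one after each good exit. Then $\xi\bmod3$ is the agent's room, and the total exit reward is $-n\xi+O(n)$.

During $(t_{k+1}-n,t_{k+1})$, the gates of rooms $k-1$ and $k$ are closed and the main ladder of room $k+1$ is open. Call the agent *settled* at $t_{k+1}$ if it arrives at a new room at least twice in this interval. Any passage lying wholly within the interval ends in room $k$ or room $k+1$. A settled agent is therefore in one of those rooms. If it is in room $k$, it entered after that room's gate closed, and the gate stays closed until $t_{k+2}$. We count the agent as settled at $t_2$.

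Two arrivals take at most $4\Lambda$ steps in expectation, and the interval contains at least $\lfloor n|\mathcal S|/(4B)\rfloor$ steps. By Markov's inequality, the agent is unsettled with probability at most $1/24$, provided $B\le c|\mathcal S|$ for a small constant $c$.

Let $Y_k$ be the largest integer congruent to $k-1$ modulo 3 that is at most $\xi(t_k)$. An agent that enters room $k-1$ during round $k$ cannot leave by its good exit in that round. Hence $\xi\ge Y_k-3$ throughout the round, which gives $Y_{k+1}\ge Y_k-5$.

If the agent is settled at $t_k$, then $\xi\ge Y_k$ throughout the round. If it is also settled at $t_{k+1}$, it finishes outside room $k-1$, so $Y_{k+1}\ge Y_k+1$. Therefore
$$\mathbb E[Y_{k+1}-Y_k]\ge1-6\cdot\tfrac{2}{24}=\tfrac12 .$$

A round contains at most $72n|\mathcal S|$ rings, so at least $BT/(72n|\mathcal S|)-1$ rounds are complete by step $T$. It follows that
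$$\mathbb E\sum_{t=1}^Tr_t\le-\frac{BT}{144|\mathcal S|}+O(n).$$
Since $\rho(\pi_0)>0$, and both $m$ and $n$ are $\Theta(\sqrt{|\mathcal S|})$, this proves part 2. ∎

### B.4 Proof of Proposition 3

**Proof Sketch:** An update with large advantage and small gain occurs at a rarely visited state. It therefore barely moves the steady-state distribution.

Normalize every bias by $\mu^\pi(h^\pi)=0$, so that $|h^\pi|\le2\bar t$. Let $u_j$ be the change in bias at update $j$. Rearranging (4) gives
$$\Delta_T\le4\bar t-\mathbb E\sum_ju_j(s_{t(j)}).$$

Consider one update from $\pi$ to $\pi'$ at $x$, with gain $\delta$, hitting time function $H$ and bias change $u$. As in (3), $u(s)-\mu^{\pi'}(u)=-\delta\big(H(s)-\mu^{\pi'}(H)\big)$. The triangle inequality for hitting times and (5) give
$$H(s)-\mu^{\pi'}(H)\le\sum_y\mu^{\pi'}(y)\,\mathbb E^{\pi'}_s[\tau_y]\le2|\mathcal S|\bar t.$$

Next, $\mu^{\pi'}(u)=-\mu^{\pi'}(h^\pi)$. Regard $h^\pi$ as a reward function on states. Under $\pi$ it has average zero, and by (2) its bias has span at most $4\bar t^{\,2}$. Applying (1) to this reward, and then to the original reward, gives
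$$\mu^{\pi'}(h^\pi)\le4\bar t^{\,2}\mu^{\pi'}(x)\le4\bar t^{\,2}\delta/\theta.$$
Hence $-u(s)\le\delta\,(2|\mathcal S|\bar t+4\bar t^{\,2}/\theta)$ for every $s$. The gains sum to at most one, which proves the bound. ∎

### B.5 Proof of Corollary 2

**Proof Sketch:** Each round in the proof of Theorem 2 requires a pivot.

Consider the linear program that maximizes reward over stationary state-action frequencies of the MDP in Theorem 2. There are two actions and every policy is irreducible. The feasible polytope therefore has dimension $d=|\mathcal S|$ and $2d$ facets. Its vertices are the deterministic policies, and two vertices are adjacent when their policies differ at one state.

A uniform state, conditioned on changing the policy, selects a uniform improving edge. So the sequence of distinct policies is a run of Random-Edge. By Steps 4 and 5, this run has at least $2^m-3$ pivots with probability at least $1-4^{-m}$, where $m=\Theta(\sqrt d)$. ∎
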